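# A short proof of the constrained second order optimality conditions on complete non-Archimedean fields

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Shamseddine and Zeidan gave necessary conditions and sufficient conditions of second order for a local minimum under equality and inequality constraints, over a complete ordered non-Archimedean extension of $\mathbb R$ with Archimedean skeleton group. We give short, self-contained proofs of both theorems. At a regular point, all the necessary conditions are read off from one inequality, which comes from one contraction. Sufficiency follows from a sign argument that also yields quadratic growth. The functions are $C^2$ in the derivate sense, with remainder constants locally independent of the base point. The original definition leaves this uniformity unstated, and an example shows that both theorems fail without it.

*Mathematics Subject Classification.* 26E30, 12J25, 90C46.
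*Key words and phrases.* Non-Archimedean calculus, Lagrange multipliers, second order conditions.

## 1. INTRODUCTION

The subject of this note is the pair of optimality theorems that form the main result of [14]. We begin with the terminology for the fields involved.

**Definition 1.1.** Let $x,y$ belong to a totally ordered field extension of $\mathbb R$. We write $x\sim y$ if $k|x|>|y|$ and $k|y|>|x|$ for some $k\in\mathbb N$, and we call $x$ infinitely small if $k|x|<1$ for all $k\in\mathbb N$. The classes of nonzero elements under $\sim$ form an ordered group, the skeleton group.

As in [14], $\mathcal N$ is a totally ordered non-Archimedean extension of $\mathbb R$ in which Cauchy sequences converge and whose skeleton group is Archimedean. The field of real formal Laurent series and the Levi-Civita field are examples. We fix an infinitely small $d>0$. The assumption on the skeleton group gives $d^k\to0$.

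Theorems 4.2 and 4.3 of [14] carry the classical second order conditions [3] over to $\mathcal N$, using the derivate concept of Berz [1]. The proof of necessity in [14] starts from inverse and implicit function theorems, whose proofs are left to the reader. It deduces a description of the tangent plane and applies it to three different surfaces, together with the chain rule and a one-dimensional result from [13]. The proof of sufficiency follows a sequence of competing points through a series of estimates and a division into two cases. Implicit function theorems over such fields were later proved for locally uniformly differentiable functions [12] and for a wider class [11], but we know of no other proof of the two optimality theorems.

Shorter arguments are known over $\mathbb R$. Elementary proofs of the multiplier rule such as [2,9] minimize an auxiliary function on a closed ball, and such a minimum need not exist over $\mathcal N$ [14, Example 1.2]. The proofs closest to ours rely on the inverse or implicit function theorem. Nocedal and Wright [10, Lemma 12.2 and Theorem 12.5] choose points at which the active constraints take exactly their linearized values, and obtain the multipliers from Farkas' lemma. May [8] proves the first order conditions with vectors dual to the constraint gradients. Mascarenhas [6] makes the constraints linear by a change of variables.

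We borrow the choice of points from [10] and the dual vectors as in [8], and we find the points by the iteration of Lyusternik [5] and Graves [4]. The simplification comes from using the same right inverse of the constraint Jacobian both to run the iteration and to define the multipliers in advance. Substituting the fixed point equation into the objective function then gives a single inequality, Equation (4.1), which contains the multiplier rule, the signs of the multipliers and the second order condition. The fixed point is never differentiated, and not even its continuity in the parameter is needed. Thus we use no inverse or implicit function theorem, tangent plane, chain rule or theorem of the alternative.

For sufficiency we use the fact that nonpositive terms with a small sum are all small. Arguments without compactness, on an enlarged cone of directions, are familiar from optimization in Banach spaces; see Maurer and Zowe [7].

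One qualification is necessary. If the constants in the definition of $C^2$ in [14] may depend arbitrarily on the base point, then both theorems are false (Example 4.4). We take them to be locally uniform, as [14] does for the first order remainder in the proof of its Theorem 2.10. With this reading we prove both theorems in full, including the Taylor formula that they require.

The problem throughout is to minimize $f:\mathcal N^n\to\mathcal N$ over the feasible points, that is, the solutions of

$$h_j(\vec x)=0\quad(1\le j\le m),\qquad g_l(\vec x)\le0\quad(1\le l\le p).\tag{1.1}$$

## 2. DERIVATE DIFFERENTIABILITY AND TAYLOR ESTIMATES

This section fixes the smoothness hypothesis and derives the two estimates that we need from it.

Points are columns, gradients are rows, and $\vec e_1,\vec e_2,\dots$ are the standard basis vectors. We write $|\vec x|$ for the Euclidean norm. (The square root exists in $\mathcal N$: factor out the largest square and use the binomial series.) The symbol $O(s)$ denotes a quantity of norm at most $M|s|$, where the constant $M\in\mathcal N$ may be infinitely large. "Small" means smaller than a suitable positive element of $\mathcal N$.

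**Definition 2.1** ([1,14]). A function $\phi$ on an open subset of $\mathcal N$ is derivate continuous if it is Lipschitz with a constant in $\mathcal N$. It is derivate differentiable if, in addition, for each $s$ the quotient $F_s(t)=(\phi(t)-\phi(s))/(t-s)$ is Lipschitz. Then $F_s$ extends continuously to $t=s$, and $\phi'(s)=F_s(s)$. If each $F_s$ is itself derivate differentiable, then $\phi$ is twice derivate differentiable, and $\phi''(s)=2F_s'(s)$.

The first order Taylor remainder of $\phi$ at $s$ equals $(t-s)(F_s(t)-F_s(s))$, so it is $O(|t-s|^2)$. The same observation applied to $F_s$ shows that the second order remainder of $\phi$ is $O(|t-s|^3)$. Along coordinate lines, these are the estimates in the next definition.

**Definition 2.2.** A function $u$ is $C^2$ on an open set $D\subset\mathcal N^n$ if its partial derivatives of order at most two exist in the derivate sense and are Lipschitz on $D$. The constants in the resulting estimates

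$$u(\vec x+t\vec e_i)=u(\vec x)+t\,\partial_iu(\vec x)+\tfrac12t^2\partial_i^2u(\vec x)+O(t^3),\tag{2.1}$$

$$\partial_ju(\vec x+t\vec e_i)=\partial_ju(\vec x)+t\,\partial_i\partial_ju(\vec x)+O(t^2)\tag{2.2}$$

are required to be locally uniform. That is, each point of $D$ has a neighborhood such that one constant serves whenever $\vec x$ and $\vec x+t\vec e_i$ lie in it.

**Lemma 2.3.** *Let $u$ be $C^2$ near $\vec0$. For small $r>0$ and $|\vec x|,|\vec y|\le r$ we have, with constants depending only on $u$,*

$$u(\vec y)-u(\vec x)=\nabla u(\vec0)(\vec y-\vec x)+O(r|\vec y-\vec x|),\tag{2.3}$$

$$u(\vec y)-u(\vec0)=\nabla u(\vec0)\vec y+\tfrac12\vec y^{\,T}\nabla^2u(\vec0)\vec y+O(r^3).\tag{2.4}$$

**Proof.** Move from $\vec x$ to $\vec y$ one coordinate at a time: put $t_i=y_i-x_i$, $\vec z_1=\vec x$ and $\vec z_{i+1}=\vec z_i+t_i\vec e_i$. Then $|t_i|,|\vec z_i|\le2r$. Let $v$ be $u$ or one of its first partial derivatives. By Equation (2.1) or (2.2), and because $\partial_iv$ is Lipschitz,

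$$v(\vec z_{i+1})-v(\vec z_i)=t_i\,\partial_iv(\vec z_i)+O(t_i^2)=t_i\,\partial_iv(\vec0)+O(rt_i).$$

Summing over $i$ proves Equation (2.3), both for $u$ and for its first partial derivatives.

Now let $\vec x=\vec0$. In Equation (2.1) at $\vec z_i$, expand $\partial_iu(\vec z_i)$ by Equation (2.3) and use $\partial_i^2u(\vec z_i)=\partial_i^2u(\vec0)+O(r)$. Summing over $i$ gives

$$u(\vec y)-u(\vec0)=\nabla u(\vec0)\vec y+\sum_{j<i}y_iy_j\,\partial_j\partial_iu(\vec0)+\tfrac12\sum_iy_i^2\,\partial_i^2u(\vec0)+O(r^3).$$

Changing the coordinates in the opposite order gives the same formula with $j>i$ in place of $j<i$. The average of the two is Equation (2.4). $\square$

## 3. SOLVING THE CONSTRAINTS

The following lemma supplies all the feasible points that we shall use.

**Lemma 3.1.** *Let $\vec c$ be a vector of $C^2$ functions near $\vec0\in\mathcal N^n$ with $\vec c(\vec0)=\vec0$. Write $\vec c(\vec x)=A\vec x+\vec R(\vec x)$, where $A$ is the Jacobian matrix at $\vec0$, and suppose that $A$ has a right inverse $B$. Fix $\vec y\in\mathcal N^n$. Then for every small $t>0$ the equation*

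$$\vec x=t\vec y-B\vec R(\vec x)\tag{3.1}$$

*has a solution with $\vec x=t\vec y+O(t^2)$ and $\vec c(\vec x)=tA\vec y$.*

**Proof.** We may assume $\vec y\ne\vec0$. Let $T(\vec x)$ be the right side of Equation (3.1), and let $r=2t|\vec y|$. By Equation (2.3), $T$ has a Lipschitz constant $O(r)$ on the ball $|\vec x|\le r$. For small $t$ this constant is at most $d$. Then $|T(\vec x)|\le r/2+dr\le r$, so $T$ maps the ball into itself.

The iterates satisfy $|T^{k+1}(\vec0)-T^k(\vec0)|\le d^kr$, so all later iterates lie within $2d^kr$ of $T^k(\vec0)$. They therefore converge to a fixed point $\vec x$ in the ball. By Equation (2.3), $\vec x-t\vec y=-B\vec R(\vec x)=O(t^2)$. Multiplying Equation (3.1) by $A$ gives $A\vec x+\vec R(\vec x)=tA\vec y$. $\square$

## 4. NECESSARY CONDITIONS AND SUFFICIENT CONDITIONS

We now state and prove Theorems 4.2 and 4.3 of [14], keeping their numbers. The notions they have in common are collected first.

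**Definition 4.1.** Let $\vec x_0$ be feasible and let $I=\{l:g_l(\vec x_0)=0\}$. The point $\vec x_0$ is regular if the gradients $\nabla h_j(\vec x_0)$, $1\le j\le m$, and $\nabla g_l(\vec x_0)$, $l\in I$, are linearly independent. For $\mu=(\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_p)$ with entries in $\mathcal N$, put

$$\Lambda=f+\sum_j\alpha_jh_j+\sum_l\beta_lg_l,\qquad Q(\vec y)=\vec y^{\,T}\nabla^2\Lambda(\vec x_0)\vec y,\qquad L=\{l:\beta_l>0\}.$$

We call $\mu$ a multiplier at $\vec x_0$ if

(i) $\beta_l\ge0$ for all $l$,

(ii) $\beta_lg_l(\vec x_0)=0$ for all $l$, and

(iii) $\nabla\Lambda(\vec x_0)=\vec0$.

In both proofs we translate so that $\vec x_0=\vec0$ and $f(\vec0)=0$. A constraint $g_l$ with $l\notin I$ holds automatically near $\vec0$, and for it (ii) just says that $\beta_l=0$. We may therefore discard these constraints and assume $I=\{1,\dots,p\}$, so that (ii) holds trivially. As in Section 3, we write

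$$\vec c=(h_1,\dots,h_m,g_1,\dots,g_p)^T,\qquad \vec c(\vec x)=A\vec x+\vec R(\vec x).$$

**Theorem 4.2** (Necessary conditions). *Let $f,h_j,g_l$ be $C^2$ near $\vec x_0$ in the sense of Definition 2.2. If $\vec x_0$ is a regular point and a local minimizer of $f$ subject to Equation (1.1), then there is a multiplier $\mu$ at $\vec x_0$ such that*

(iv) *$Q(\vec y)\ge0$ whenever $\nabla h_j(\vec x_0)\vec y=0$ for all $j$, $\nabla g_l(\vec x_0)\vec y=0$ for $l\in L$, and $\nabla g_l(\vec x_0)\vec y\le0$ for $l\in I\setminus L$.*

**Proof.** The rows of $A$ are independent, so $A$ has a right inverse $B$. Define

$$\mu=-\nabla f(\vec0)B.$$

Call $\vec y$ admissible if the first $m$ entries of $A\vec y$ vanish and the others are nonpositive. Fix such a $\vec y$. For small $t>0$, the point $\vec x$ of Lemma 3.1 is feasible, since $\vec c(\vec x)=tA\vec y$. Equation (3.1) gives $\nabla f(\vec0)\vec x=t\nabla f(\vec0)\vec y+\mu\vec R(\vec x)$. Applying Equation (2.4) first to $f$ and then to the components of $\vec c$, and finally using $\vec x=t\vec y+O(t^2)$, we get

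$$\begin{aligned}0\le f(\vec x)&=t\nabla f(\vec0)\vec y+\mu\vec R(\vec x)+\tfrac12\vec x^{\,T}\nabla^2f(\vec0)\vec x+O(t^3)\\&=t\nabla f(\vec0)\vec y+\tfrac12Q(\vec x)+O(t^3)\\&=t\nabla f(\vec0)\vec y+\tfrac12t^2Q(\vec y)+O(t^3).\end{aligned}\tag{4.1}$$

Since $t$ can be arbitrarily small in $\mathcal N$, it follows that $\nabla f(\vec0)\vec y\ge0$, and that $Q(\vec y)\ge0$ if $\nabla f(\vec0)\vec y=0$. It remains to choose $\vec y$.

The vector $\vec y=-B\vec e_{m+l}$ is admissible and has $\nabla f(\vec0)\vec y=\beta_l$. This gives (i).

For any $\vec v\in\mathcal N^n$, both vectors $\pm(\vec v-BA\vec v)$ lie in the kernel of $A$ and so are admissible. Hence $(\nabla f(\vec0)+\mu A)\vec v=0$, which is (iii).

A vector $\vec y$ as in (iv) is admissible and has $\nabla f(\vec0)\vec y=-\mu A\vec y=0$. Hence $Q(\vec y)\ge0$. $\square$

The second theorem does not assume regularity. Its conclusion is slightly stronger than the strict minimality stated in [14].

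**Theorem 4.3** (Sufficient conditions). *Let $f,h_j,g_l$ be $C^2$ near a feasible point $\vec x_0$ in the sense of Definition 2.2. Suppose that there are a multiplier $\mu$ at $\vec x_0$ and $\epsilon,\gamma>0$ in $\mathcal N$ such that*

(iv′) *$Q(\vec y)\ge\gamma$ whenever $|\vec y|=1$, $|\nabla h_j(\vec x_0)\vec y|<\epsilon$ for all $j$, $|\nabla g_l(\vec x_0)\vec y|<\epsilon$ for $l\in L$, and $\nabla g_l(\vec x_0)\vec y<\epsilon$ for $l\in I\setminus L$.*

*Then $f(\vec x)>f(\vec x_0)+\frac\gamma4|\vec x-\vec x_0|^2$ for all feasible $\vec x\ne\vec x_0$ near $\vec x_0$. In particular, $\vec x_0$ is a strict local minimizer.*

**Proof.** Suppose that $\vec x=r\vec y$ is feasible, with $|\vec y|=1$ and $r>0$ small, and that $f(\vec x)\le\gamma r^2/4$. All constants below are independent of $\vec x$. By (iii) and Equation (2.4) for $\Lambda$,

$$\Big(f(\vec x)-\frac\gamma4r^2\Big)+\sum_{l\in L}\beta_lg_l(\vec x)=\Big(\frac12Q(\vec y)-\frac\gamma4\Big)r^2+O(r^3).\tag{4.2}$$

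The terms on the left are nonpositive and their sum is $O(r^2)$, so each of them is $O(r^2)$. Thus $g_l(\vec x)=O(r^2)$ for $l\in L$, while $h_j(\vec x)=0$ and $g_l(\vec x)\le0$ for all $j$ and $l$. Since

$$A\vec y=\vec c(\vec x)/r+O(r),$$

the vector $\vec y$ meets the requirements of (iv′) once $r$ is small. The right side of Equation (4.2) is then at least $\gamma r^2/4+O(r^3)$, which is positive for small $r$. The left side is nonpositive, a contradiction. $\square$

The proofs are now complete. The following example, in the spirit of [14, Example 1.3], shows that the uniformity in Definition 2.2 cannot be dropped from either theorem.

**Example 4.4.** Let $\mathcal N$ be the Levi-Civita field, whose nonzero elements are partitioned into the sets $E_q=\{t:t\sim d^q\}$, $q\in\mathbb Q$. Let $D$ be the open unit ball in $\mathcal N^2$. Put $\psi=d^{2q-1}$ on $E_q\times E_q$ for each $q$, and $\psi=0$ elsewhere.

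A point of $E_q$ and a point outside $E_q$ are more than $d^{q+1}$ apart. Considering the larger of the two values of $\psi$, we obtain

$$|\psi(\vec x)-\psi(\vec y)|\le d^{-3}|\vec x-\vec y|^2.$$

So $\psi$ is Lipschitz on $D$ and all its partial derivatives vanish.

On a segment of $D$ parallel to an axis, $\psi$ is a constant multiple of the indicator function of one set $E_q$. By induction, each iterated difference quotient of this function is given, on $E_q$ and on its complement, by a polynomial divided by a product of factors $t-s$ with $s$ in the other set. These factors exceed $d^{q+1}$ in absolute value, so the quotient is bounded and Lipschitz on each set. Because of the gap between the sets, it is Lipschitz on the whole segment. Hence $\psi$ is twice derivate differentiable on every such segment.

Consequently $f(\vec x)=x_1^2+x_2^2-\psi(\vec x)$ meets every requirement of Definition 2.2 except the uniformity in Equation (2.1). At $\vec0$ its gradient vanishes and its Hessian is twice the identity. However, $f(t,t)=2t^2-d^{2q-1}<0=f(\vec0)$ for all $q$ and all $t\in E_q$.

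Impose the single constraint $x_1-x_2=0$. Then (i)–(iii) and (iv′) hold for $f$ with $\mu=0$ and $\gamma=2$, but $\vec0$ is not a local minimizer. For $-f$, the origin is a regular minimizer whose only multiplier is $0$, and (iv) fails at $\vec y=(1,1)^T$.

**Remark 4.5.** Apart from the continuity of the discarded constraints, the proofs of Lemma 3.1 and Theorems 4.2 and 4.3 use smoothness only through Equations (2.3) and (2.4) at the one point $\vec x_0$. Equation (2.4) is the second order case of the Taylor formula in [14, Corollary 2.13]. Our proof of Equation (2.3) for $u$ needs only Lipschitz first partial derivatives and the uniform first order remainder used in the proof of [14, Theorem 2.10]. The arguments above therefore apply under any reading of $C^2$ for which those two steps of [14] are valid.
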